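# Independent Component Analysis by Smooth Odd Local Learning Rules: A Sharp Threshold for Dense Mixtures of Many Symmetric Sources

Claude

*Autonomous unpublished manuscript*

Hyvärinen and Oja showed that a Hebbian-like rule, which is linear in the input of each synapse, stabilizes an independent component for almost any output non-linearity of the right sign. We remove the Hebbian form. Each synapse applies the same smooth function to its input, its weight and the output, subject only to a sign symmetry and growth bounds. We consider $n\to\infty$ symmetric sources of finitely many types with finite moments, mixed by a flat (for example, random) orthogonal matrix. Every such rule has a Hebbian part, and this part alone decides whether the neighbourhood of a component is stable. Learning from random weights with a small learning rate obeys a different law. Two explicit numbers compete, one for the sources and one for the synapses. If they differ and the larger is positive, it determines, with probability tending to one, whether the neuron selects a source or a single synapse. Under a one-dimensional positivity condition, the weights then reach the selected direction in polynomial time, up to an error $O(n^{-1/5})$.

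Key words: Independent Component Analysis, local learning rules, Hebbian learning, random initialization, phase transition.

## 1 Introduction

### 1.1 Independent Component Analysis

In Independent Component Analysis (ICA), whitened observations follow the model

$$\mathbf x=\mathbf A\mathbf s. \tag{1}$$

The independent components (ICs), or sources, $s_1,\dots,s_n$ have zero mean and unit variance. The matrix $\mathbf A$ is orthogonal and unknown, with columns $\mathbf a_j$. A neuron with a unit weight vector $\mathbf w$ and output $y=\mathbf w^T\mathbf x$ has found an IC when $\mathbf w=\pm\mathbf a_j$.

### 1.2 Hebbian-like and Local Learning Rules

Hyvärinen and Oja [11] studied the rule $\Delta w_i\propto x_if(y)$, followed by normalization, for an odd function $f$. They proved that $\pm\mathbf a_j$ is stable when

$$E\{s_jf(s_j)-f'(s_j)\}>0. \tag{2}$$

The shape of $f$ therefore matters little. This suggests that ICA does not require a carefully designed synapse. Their rule, however, still asks every synapse to multiply by $x_i$ exactly. A physical synapse may saturate, rectify or quantize its input, and its plasticity may depend on its present strength. Locality alone gives only

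$$\Delta w_i\propto G(x_i,y,w_i),\qquad\text{normalize }\mathbf w. \tag{3}$$

Which of these rules perform ICA? We study this question for smooth odd $G$ and dense mixtures of many symmetric sources. The exact assumptions are in Section 3.1.

First, stability is as insensitive to $G$ as it is to $f$. Near an IC, rule (3) acts like a Hebbian-like rule whose learning function is a Gaussian average of $G$. Condition (2) for that function decides stability, up to a bias that vanishes with $n$.

Second, a stable IC need not be found. Rule (3) distinguishes the coordinate axes $\mathbf e_i$, and at a random starting point these compete with the $\mathbf a_j$. The competition has a sharp threshold. For example, a rule with noisy one-bit inputs extracts Laplace and uniform sources. For triangular sources it puts almost all its weight on one synapse, although every IC has a stable neighbourhood.

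Section 2 discusses earlier work, and Section 3 states the results. Section 4 treats their use and their limits. Examples follow in Section 5 and conclusions in Section 6. The proofs are in the appendices.

## 2 Hebbian-like vs. General Local Rules

A Hebbian-like rule follows the gradient of a contrast function, and it commutes with rotations of the input. Its theory rests on these two facts. The kurtosis contrast has no spurious maxima [8], while other non-linearities can have spurious attractors [15]. The insensitivity to $f$ has been used to explain receptive field formation [5]. High-dimensional Hebbian dynamics are studied in [2,4,9]. The selection of a component by the size of its initial overlap appears in [4] and, for tensor PCA, in [3].

A general local rule has neither property, and the mixing matrix cannot be removed by a change of coordinates. The closest work that we know is by Ocker and Buice [13]. They relate rules built from powers of the input, output and weight to eigenvectors of input correlation tensors. Cox and Adams [7] study a different departure from the Hebbian form, in which updates leak between synapses. We know of no earlier criterion for a general rule (3) to extract a source from (1).

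The underlying linearization is in the spirit of Bussgang's theorem [6]. Each $x_i$ is nearly Gaussian and only weakly correlated with $y$, so the leading effect of a non-linearity in $x_i$ is linear. This is enough near an IC. At a random starting point, however, the Hebbian drift has norm of order $1/n$, and so do the neglected terms. Most of our work concerns that regime. We use the zero-bias transformation [10], a smooth Edgeworth expansion as in [1], and concentration of measure [12].

## 3 A General Local Learning Rule

### 3.1 The Rule and the Assumptions

At each step the neuron receives a fresh sample of (1) and performs

$$w_i\leftarrow w_i+\mu\,[G(x_i,y,w_i)+\xi_i],\qquad \mathbf w\leftarrow\mathbf w/\|\mathbf w\|. \tag{4}$$

The optional noise $\xi_i$ has mean zero given the sample and the past. Its variance given the past is at most a fixed constant $K$. Thus $G$ may be the mean update of a stochastic synapse. *Time* means $\mu$ times the number of steps. The averaged equation is

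$$\dot{\mathbf w}=\mathbf h(\mathbf w)=(\mathbf I-\mathbf w\mathbf w^T)\boldsymbol\gamma(\mathbf w),\qquad \gamma_i(\mathbf w)=E\{G(x_i,y,w_i)\}. \tag{5}$$

We call a function *smooth* if it and its derivatives of all orders are polynomially bounded. We make three assumptions.

**(A1)** $G$ is smooth, does not depend on $n$, and is *odd*: $G(x,-y,-w)=-G(x,y,w)$. For a Hebbian-like rule this says that $f$ is odd.

**(A2)** The sources are symmetric and have finite moments of all orders. Their laws come from a fixed finite list, and each law is used by at least $n/K$ sources.

**(A3)** $\mathbf A$ is *flat*. By this we mean that $|A_{ij}|\le K\sqrt{\log n/n}$, that the sixth powers in each row and each column sum to at most $K/n^2$, and that the entrywise powers have operator norms

$$\|\mathbf A^{\circ3}\|\le K\frac{(\log n)^{1/10}}n,\qquad \|\mathbf A^{\circ k}\|\le K\Big(\frac{\log n}n\Big)^{(k-1)/2}\quad(k=5,7,\dots,13).$$

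Normalized Hadamard matrices are clearly flat. A uniformly random orthogonal matrix is flat, for an absolute $K$, with probability tending to one (Appendix C). Constants below depend only on $G$, $K$ and the list of laws, and $n$ is large.

### 3.2 Stability

Let $\nu,\nu'$ be standard Gaussian variables, independent of each other and of the sources. Define

$$f(y)=E\{\nu\,G(\nu,y,0)\},\qquad D(w)=E\{G(\nu,\,w\nu+\sqrt{1-w^2}\,\nu',\,w)\}. \tag{6}$$

We call $f$ the *Hebbian part* of the rule. The function $D$ is the mean update of a synapse when the input is Gaussian white noise.

Let $\mathcal B=\{\mathbf a_1,\dots,\mathbf a_n,\mathbf e_1,\dots,\mathbf e_n\}$. To each $\mathbf b\in\pm\mathcal B$ we attach a smooth odd function on $[-1,1]$:

$$\begin{aligned}U_{\pm\mathbf a_j}(m)&=E\{s_jf(y_m)-mf'(y_m)\},\qquad y_m=ms_j+\sqrt{1-m^2}\,\nu,\\ U_{\pm\mathbf e_i}(m)&=D(m)-D'(0)\,m.\end{aligned} \tag{7}$$

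Finally, put $\|\mathbf v\|_*=(\sum_{\mathbf b\in\mathcal B}|\mathbf b^T\mathbf v|^3)^{1/3}$. This norm is at most $2\|\mathbf v\|$, and it is small for a unit vector that is spread out in both bases.

**Theorem 1** *Assume (A1)–(A3). Let $\mathbf b\in\pm\mathcal B$, and write a unit vector as $\mathbf w=m\mathbf b+\mathbf w^\perp$ with $m=\mathbf b^T\mathbf w$. Then*

$$\|\mathbf h(\mathbf w)-U_{\mathbf b}(m)(\mathbf b-m\mathbf w)\|\le C(\|\mathbf w^\perp\|_*^3+n^{-1/5}). \tag{8}$$

*Consequently, there are constants $r_0,C'>0$ with the following properties. If $U_{\mathbf b}(1)>0$, every solution of (5) that starts within $r_0$ of $\mathbf b$ comes within $C'n^{-1/5}$ of $\mathbf b$ in time $O(\log n)$ and stays there. If $U_{\mathbf b}(1)<0$, every solution that starts at a distance between $C'n^{-1/5}$ and $r_0$ from $\mathbf b$ reaches distance $r_0$.*

The number $U_{\mathbf a_j}(1)$ is exactly the left side of (2). Whenever it is non-zero, one of the rules $\pm G$ therefore stabilizes a vanishing neighbourhood of the $j$-th IC. The same theorem shows that single synapses can be stable too.

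### 3.3 Learning from Random Weights

Near zero, $U_{\mathbf b}(m)=\lambda_{\mathbf b}m^3+O(m^5)$. With the kurtosis $\kappa_j=E\{s_j^4\}-3$, the coefficients are $\lambda_{\mathbf a_j}=\kappa_jE\{f'''(\nu)\}/6$ and $\lambda_{\mathbf e_i}=D'''(0)/6$. Put

$$p=\max_j\tfrac16\kappa_jE\{f'''(\nu)\},\qquad d=\tfrac16D'''(0). \tag{9}$$

Our main result is that these two numbers decide what the neuron selects.

**Theorem 2** *Assume (A1)–(A3), $p\ne d$, and $\lambda=\max(p,d)>0$. Run (4) with $0<\mu\le n^{-9}$ from a uniformly random unit vector, and put $t_n=n/(4\lambda\log n)$. With probability tending to one, a direction $\mathbf b$ is selected as follows:*

- *if $p>d$, then $\mathbf b=\pm\mathbf a_j$ for a source that attains the maximum in (9);*
- *if $d>p$, then $\mathbf b=\pm\mathbf e_i$ for a single synapse.*

*Selection means that the following statements hold.*

*(i) The initial overlap is $\mathbf b^T\mathbf w(0)=(1+o(1))\sqrt{2\log n/n}$.*

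*(ii) Fix $m_1\in(0,1)$ such that $U_{\mathbf b}>0$ on $(0,m_1]$, as is true of every small $m_1$. Then $\mathbf b^T\mathbf w$ reaches $m_1$ at time $(1+o(1))t_n$. Until then, the overlaps with all other directions in $\mathcal B$ are uniformly $o(1)$.*

*(iii) If $U_{\mathbf b}>0$ on $(0,1]$, then $\|\mathbf w-\mathbf b\|\le Cn^{-1/5}$ from time $(1+o(1))t_n$ until time $n$.*

*The same holds for the averaged equation (5), with (iii) valid for all later times.*

In case (iii), about $n^{10}$ samples suffice. If $p>d$, the output is then an IC up to a vanishing error. If $d>p$, its correlation with *every* IC tends to zero. Hebbian-like rules have a linear $D$, hence $d=0$, which is why the threshold is not seen in their theory.

### 3.4 Several Neurons

Many components can be found without feedback between neurons. Suppose that Theorem 2 applies with $p>d$, and that the positivity condition in (iii) holds for all sources attaining $p$. Fix $0<\epsilon<1$, and run $\lfloor n^{1-\epsilon}\rfloor$ neurons on the same data from independent starting points. Then, with probability tending to one, all but a vanishing fraction of them find distinct ICs.

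Indeed, each neuron succeeds with probability $1-o(1)$. A given column has an initial overlap as large as in (i) with probability at most $n^{-1+o(1)}$. Hence a given neuron shares such a column with some other neuron with probability at most $n^{-\epsilon+o(1)}$. Markov's inequality finishes the argument.

## 4 Discussion

### 4.1 How can a failing rule be repaired?

Suppose that $p>0$. If $E\{f'''(\nu)\}$ and some kurtosis are non-zero, this can be arranged by choosing the sign of $G$. Either of two local changes then puts the rule on the good side of the threshold, without changing $f$.

- *Cubic weight decay.* Subtracting $\alpha w^3$ from $G$ replaces $d$ by $d-\alpha$. The critical decay is $\alpha=d-p$.
- *Residual input.* Use $G(x-wy,y,0)$, so that the synapse sees the residual that appears in Oja's rule [14]. For Gaussian inputs, $x_i-w_iy$ is independent of $y$. Oddness in $y$ then gives $D=0$.

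Thus, under the assumptions of Theorem 2, any rule with $p>0$ extracts an IC once it is fed the residual, provided that its Hebbian part satisfies the positivity condition in (iii).

### 4.2 Limits of the results

We do not treat $p=d$ or $\max(p,d)\le0$, nor the evolution beyond an interior zero of $U_{\mathbf b}$. All synapses use the same $G$. Skewed data must first be symmetrized, for instance by taking the difference of two samples divided by $\sqrt2$, which preserves (1). The exponents $9$ and $1/5$ are not optimized. Our bound on the failure probability decays slowly, so the threshold may be blurred at moderate $n$.

## 5 Examples

The following examples are computed from the theorems; we report no simulations. Let all sources have the same law, with kurtosis $\kappa\ne0$. Consider

$$\Delta w_i\propto\sigma\,g(x_i)\,\phi(y),\qquad\sigma=\pm1,$$

where $g$ and $\phi$ are smooth and $\phi$ is odd. Write $g_k=E\{g^{(k)}(\nu)\}$, define $\phi_k$ likewise, and assume $g_1\phi_3\neq0$. Then $p=\sigma g_1\phi_3\kappa/6$ and $d=\sigma g_3\phi_3/6$. Choose $\sigma$ so that $p>0$. A source is selected if

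$$\frac{g_3}{g_1\kappa}<1, \tag{10}$$

and a synapse is selected if this ratio exceeds one. The output non-linearity has cancelled.

For $\phi(y)=y^3$, the functions (7) are exactly $pm^3$ and $dm^3$. Every IC then has a stable neighbourhood, and part (iii) of Theorem 2 applies on both sides of the threshold. Table 1 gives some cases. The one-bit synapse transmits $\operatorname{sign}(x_i+\nu/2)$ with fresh noise $\nu$, and $g$ is the mean of this quantity.

Table 1. **Outcome of learning from random weights** for $\phi(y)=y^3$ and $p>0$

| Input factor | $g_3/g_1$ | Uniform, $\kappa=-1.2$ | Triangular, $\kappa=-0.6$ | Logistic, $\kappa=1.2$ | Laplace, $\kappa=3$ |
|---|---|---|---|---|---|
| linear | $0$ | IC | IC | IC | IC |
| noisy one-bit | $-0.8$ | IC | synapse | IC | IC |
| cubic | $2$ | IC | IC | synapse | IC |

## 6 Conclusion

For flat mixtures of many symmetric sources, the stability condition of Hyvärinen and Oja extends to all smooth odd local rules, through their Hebbian part and up to a vanishing bias. Selection from random weights depends on one more number, which measures how strongly a synapse reinforces itself on pure noise. When the drive towards the sources is positive, a source is selected if this number is below that drive, and a single synapse is selected if it is above.

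## Appendix A: Proof of Theorem 1

In all appendices, $\ell=\log n$, $\beta=\sqrt{\ell/n}$ and $\mathbf q=\mathbf A^T\mathbf w$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when the reverse bound also holds. Vector error terms are measured in Euclidean norm. By (A2), each moment of $x_i$ and of $y=\sum_jq_js_j$ is bounded uniformly in $n$ and $\mathbf w$.

Since the sources are symmetric, averaging $G(x,y,w)$ with $G(-x,-y,w)$ changes none of $\boldsymbol\gamma$, $f$ and $D$. We may therefore assume also that $G(-x,y,-w)=-G(x,y,w)$. In the Taylor expansion

$$G=G_0+wG_1+w^2G_2+O(|w|^3),$$

the functions $G_0,G_2$ are then odd in $x$, and $G_1$ is even in $x$.

### A.1 An integration by parts formula

For a smooth $J(x,y)$ put

$$\bar J(y)=EJ(\nu,y),\qquad SJ(x,y)=\int_0^1E\,(\partial_xJ)(tx+\sqrt{1-t^2}\,\nu,y)\,dt,\qquad T=\partial_yS.$$

Then $SJ$ is smooth and solves Stein's equation $J-\bar J=x\,SJ-\partial_xSJ$. Moreover, $\overline{SJ}=\overline{\partial_xJ}$, and $T$ reverses parity in $x$.

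The zero-bias variable $s_j^*$ is defined by $E\{s_jF(s_j)\}=EF'(s_j^*)$ for all smooth $F$ [10]. It is symmetric and has all moments. Let $E^j$ denote expectation with $s_j$ replaced by an independent $s_j^*$.

Fix $i$, evaluate all functions at $(x_i,y)$, and put $\delta_j=|A_{ij}|+|q_j|$. Taylor expansion in the $j$-th source gives $(E^j-E)J=O(\delta_j^2)$. Now insert $x_i=\sum_jA_{ij}s_j$ in Stein's equation. Since $\sum_jA_{ij}^2=1$ and $\sum_jA_{ij}q_j=w_i$, we get

$$E\{J-\bar J\}=w_iE\,TJ+\sum_jA_{ij}q_j(E^j-E)TJ+\sum_jA_{ij}^2(E^j-E)\partial_xSJ. \tag{11}$$

The last sum is $O(\beta^2)$. Hence

$$E\{J-\bar J\}=w_iE\,TJ+O\Big(\beta^2+\sum_j|A_{ij}||q_j|^3\Big)=w_iE\,TJ+O(\beta). \tag{12}$$

In particular, if $\bar J=0$, then $EJ=O(|w_i|+\beta)$. The same bound holds for $E^jJ$. To see this, repeat the computation for the sources other than $j$; the terms involving $j$ are $O(|A_{ij}|)$.

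### A.2 The case $\mathbf b=\pm\mathbf a_j$

Take $J=G_0-xf(y)$. The functions $J$ and $T^2J$ are odd in $x$, and $\overline{TJ}=0$ by the definition of $f$. So $E\,T^2J=O(|w_i|+\beta)$, and (12) gives $E\,TJ=O(w_i^2+\beta)$. Also, for every $k$,

$$|(E^k-E)TJ|\lesssim\min(\delta_k^2,|w_i|+\beta)\le\delta_k\sqrt{|w_i|+\beta}.$$

Since $\sum_k|q_k|\delta_k\le2$, equation (11) yields

$$|EJ|\lesssim|w_i|^3+\beta\sqrt{|w_i|+\beta}.$$

The functions $TG_1$ and $G_2$ are odd in $x$. By (12), both $w_iE\{G_1-\bar G_1\}$ and $w_i^2EG_2$ are therefore $O(|w_i|^3+\beta|w_i|)$. We sum the squares over $i$ and use $\beta(\sqrt n+n\beta)^{1/2}\lesssim n^{-1/5}$. The result is

$$\boldsymbol\gamma(\mathbf w)=E\{\mathbf xf(y)\}+\mathbf w\,E\bar G_1(y)+O(\|\mathbf w\|_3^3+n^{-1/5}). \tag{13}$$

By oddness we may take $\mathbf b=\mathbf a_j$. Then $\|\mathbf w\|_3^3\lesssim\|\mathbf w^\perp\|_*^3+\beta$. For $k\ne j$ we have $E\{s_kf(y)\}=q_kEf'(y)+O(|q_k|^3)$, and thus

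$$E\{\mathbf xf(y)\}=\mathbf w\,Ef'(y)+\mathbf a_jE\{s_jf(y)-mf'(y)\}+O(\|\mathbf w^\perp\|_*^3).$$

Replace the sources $s_k$, $k\neq j$, by Gaussian variables one at a time. This turns the coefficient of $\mathbf a_j$ into $U_{\mathbf b}(m)$, with error $O(\sum_{k\ne j}|q_k|^3)$. Projecting orthogonally to $\mathbf w$ proves (8).

### A.3 The case $\mathbf b=\pm\mathbf e_k$

Apply (12) to $J=G(\cdot,\cdot,w_i)$. As $\bar G_0=0$, we have $\bar J+w_iTJ=w_iJ_1$ with $J_1$ smooth, uniformly in $w_i$. Therefore

$$\gamma_i=w_iEJ_1+O\Big(\beta^2+\sum_j|A_{ij}||q_j|^3\Big).$$

For Gaussian sources the error term vanishes and the left side is $D(w_i)$. Replacing all sources by Gaussian variables changes $EJ_1$ by $O(\sum_j\delta_j^3)=O(\beta+\|\mathbf q\|_3^3)$. The columns of $\mathbf A$ have unit norm, so the triangle inequality gives

$$\boldsymbol\gamma(\mathbf w)=(D(w_i))_{i\le n}+O(\|\mathbf q\|_3^3+n^{-1/5}).$$

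Here $\|\mathbf q\|_3^3\lesssim\|\mathbf w^\perp\|_*^3+\beta$, and $D(w_i)=D'(0)w_i+O(|w_i|^3)$ for $i\ne k$. Projection again proves (8).

### A.4 Stability

By (8), a solution of (5) satisfies

$$\dot m=(1-m^2)U_{\mathbf b}(m)+O(e),\qquad\dot{\mathbf w}^\perp=-mU_{\mathbf b}(m)\mathbf w^\perp+O(e),\qquad e=\|\mathbf w^\perp\|_*^3+n^{-1/5}. \tag{14}$$

Near $\mathbf b$, the derivative of $\|\mathbf w^\perp\|$ is thus $-U_{\mathbf b}(1)\|\mathbf w^\perp\|+O(\|\mathbf w^\perp\|^3+n^{-1/5})$. Both stability statements follow. ∎

## Appendix B: Proof of Theorem 2

We use the following concentration inequality [12]. If $F$ is $L$-Lipschitz on the unit sphere of $\mathbb R^n$, or on $SO(n)$ with the Frobenius distance, then under the uniform measure

$$P(|F-EF|>Lt)\le2e^{-cnt^2} \tag{15}$$

for an absolute $c>0$. Recall also that a real Lipschitz function on a subset extends to the whole space with the same constant.

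### B.1 Removing the sampling noise

One step of (4) changes $\mathbf w$ by $\mu\mathbf h(\mathbf w)$ plus two errors. The first is a martingale difference of mean square $O(\mu^2n)$. The second is a normalization remainder of mean norm $O(\mu^2n)$. There are $n/\mu$ steps up to time $n$, and $\mu n^2\le n^{-7}$. By the inequalities of Doob and Markov, the accumulated errors stay below $n^{-3}$ with probability tending to one.

Subtract these errors, interpolate linearly, and normalize. The field $\mathbf h$ is bounded and Lipschitz, with constants $O(\sqrt n)$. We therefore obtain a curve on the sphere, within $O(n^{-3})$ of the iterates, such that almost everywhere

$$\|\dot{\mathbf w}-\mathbf h(\mathbf w)\|\le n^{-2}. \tag{16}$$

We shall prove that, for all starting points outside a set of measure $o(1)$, the theorem holds for *every* curve satisfying (16). Note that (14) and its consequences remain valid for such curves.

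### B.2 The drift at small overlaps

Put

$$M(\mathbf w)=\beta+\max_{\mathbf b\in\mathcal B}|\mathbf b^T\mathbf w|,\qquad Z(\mathbf w)=\Big(\sum_{\mathbf b\in\mathcal B}(\mathbf b^T\mathbf w)^6\Big)^{1/2}.$$

**Lemma 1** *For unit vectors with $M\lesssim n^{-1/20}$,*

$$\mathbf h(\mathbf w)=\sum_{\mathbf b\in\mathcal B}\lambda_{\mathbf b}(\mathbf b^T\mathbf w)^3\mathbf b+\mathbf R(\mathbf w)+O(M^4). \tag{17}$$

*Here $\mathbf R$ is an odd polynomial map. For $\|\mathbf w\|,\|\mathbf w'\|\le2$ it satisfies*

$$\|\mathbf R(\mathbf w)-\mathbf R(\mathbf w')\|\lesssim z\|\mathbf w-\mathbf w'\|,\qquad z=\max\{Z(\mathbf w),Z(\mathbf w'),\ell^{1/10}/n\}. \tag{18}$$

*Proof.* Fix $i$. Let $\kappa_{k,j}$ be the $k$-th cumulant of $s_j$, and define

$$\mathcal L_k=\frac1{(2k)!}\sum_j\kappa_{2k,j}(A_{ij}\partial_x+q_j\partial_y)^{2k}.$$

The coefficients of $\mathcal L_k$ are $O(M^{2k-2})$, and we say that it has weight $k-1$. Let $E_t$ denote expectation at $\sqrt t\,(x_i,y)+\sqrt{1-t}\,\boldsymbol\zeta$, where $\boldsymbol\zeta$ is an independent Gaussian pair with the same covariance.

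Apply to each source the Taylor formula $E\{sF(s)\}=\sum_k\kappa_{k+1}EF^{(k)}(s)/k!$, stopped at $k=14$. The second cumulants cancel against the Gaussian part, and the odd ones vanish. For smooth $J$ this gives

$$\frac d{dt}E_tJ=\sum_{k=2}^7kt^{k-1}E_t\mathcal L_kJ+O(M^{14}).$$

Integrate and iterate, starting with $J=G(\cdot,\cdot,w_i)$. We find that $\gamma_i$ is the sum of $D(w_i)+E_0\mathcal L_2J$, a fixed linear combination of terms $E_0\mathcal L_{k_1}\cdots\mathcal L_{k_r}J$ of total weight $2\le W\le6$, and $O(M^{14})$. As a vector, the last error has norm $O(\sqrt nM^{14})=O(M^4)$.

For even $k+l$, put

$$C_i^{kl}=\sum_j\kappa_{k+l,j}A_{ij}^kq_j^l,\qquad D_{kl}(w_i)=E_0\,\partial_x^k\partial_y^lJ.$$

We have $|C_i^{kl}|\lesssim M^{k+l-2}$. For odd $k$, assumption (A3) gives the stronger bound

$$\|(C_i^{kl})_i\|\lesssim\|\mathbf A^{\circ k}\|M^{l-1}\lesssim M^{k+l-2}.$$

By (A1), the smooth function $D_{kl}$ is odd when $k$ is even, and even when $k$ is odd.

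A term of weight $W$ is a sum of products of one $D_{kl}(w_i)$ and several factors $C_i^{k'l'}$, whose indices add up to $(k,l)$. If some $k'$ is odd, use the Euclidean bound for that factor. Otherwise $k$ is even, and we use $|D_{kl}(w_i)|\lesssim|w_i|$. In both cases the resulting vector has norm $O(M^{2W})$. All terms with $W\ge2$ are therefore $O(M^4)$.

With the same error, we may replace $D$ by its cubic Taylor polynomial, and each $D_{kl}$ in the term of weight one by its Taylor polynomial of degree one. The term $(k,l)=(1,3)$ gives the source terms in (17), and $D$ gives the synapse terms. The term $(0,4)$ and the linear part of $D$ are parallel to $\mathbf w$, so the projection removes them. What remains is the vector $\mathbf R_0$ with entries

$$c_1C_i^{31}+w_i(c_2C_i^{22}+c_3C_i^{40}),$$

where $c_1,c_2,c_3$ are constants. Thus (17) holds with

$$\mathbf R=\mathbf R_0-\Big(\mathbf w^T\mathbf R_0+\sum_{\mathbf b}\lambda_{\mathbf b}(\mathbf b^T\mathbf w)^4\Big)\mathbf w.$$

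It remains to check (18). The map $\mathbf w\mapsto(C_i^{31})_i$ is linear with norm $O(z)$, and $|C_i^{40}|\lesssim1/n$. Hölder's inequality and (A3) give

$$|C_i^{22}|\lesssim n^{-1/3}z^{2/3}\le z,\qquad|C_i^{22}(\mathbf w)-C_i^{22}(\mathbf w')|\lesssim n^{-2/3}z^{1/3}\|\mathbf w-\mathbf w'\|\le z\|\mathbf w-\mathbf w'\|.$$

By the Cauchy–Schwarz inequality, the quartic sum is $O(z)$ and its increment is $O(z\|\mathbf w-\mathbf w'\|)$. These bounds imply (18). ∎

### B.3 The overlaps evolve almost separately

Rescale by $\mathbf v=\mathbf w/\beta$ and $\tau=\beta^2t$. Let $\mathbf u$ be the vector of the $2n$ overlaps $u_{\mathbf b}=\mathbf b^T\mathbf v$. Put

$$N=\ell^{3/5},\qquad\varepsilon=\ell^{-9/10},\qquad\Theta=n^{1/6}\ell^{-1/2}.$$

Then $Z(\mathbf w)=\|\mathbf u\|_6^3/(n\Theta^3)$. Let $\chi(u)=\operatorname{sign}(u)\min(|u|,N)^3$. In B.3 and B.4 we study the odd *reference system*

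$$\dot{\mathbf v}=\sum_{\mathbf b}\lambda_{\mathbf b}\chi(u_{\mathbf b})\mathbf b+\beta^{-3}\mathbf R(\beta\mathbf v),\qquad\text{so that}\quad\dot u_{\mathbf b}=\lambda_{\mathbf b}\chi(u_{\mathbf b})+X_{\mathbf b}(\mathbf v). \tag{19}$$

Dots now refer to $\tau$. The interaction $X_{\mathbf b}$ collects the contributions of $\mathbf R$ and of the other basis.

Consider the set where $\|\mathbf u\|_6\le\ell^{1/30}\Theta$ and $\beta\|\mathbf v\|\le2$. There the rescaled $\mathbf R$ and every $X_{\mathbf b}$ are $O(\varepsilon)$-Lipschitz. This follows from (18) and Hölder's inequality, by which the other basis contributes a Lipschitz constant $O(n^{-1/3}\ell^{1/15}\Theta^2)$. On the same set,

$$\|\mathbf X\|_2+\|\dot{\mathbf v}\|\lesssim\ell^{1/10}\Theta^3=\varepsilon/\beta. \tag{20}$$

In particular, the restriction $\beta\|\mathbf v\|\le2$ never becomes active in bounded time.

Call $\mathbf b$ a *contender* if $\lambda_{\mathbf b}=\lambda$. Since $p\ne d$, the contenders are orthonormal, and there are at least $n/K$ of them. Let

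$$\rho(\tau)=\min\Big\{N,\max_{\text{contenders}}|u_{\mathbf b}(\tau)|\Big\}.$$

Let $\tau_N$ be the first time at which $\rho=N$. We follow (19) until $\tau_{\rm end}=\tau_N+1/(\lambda N^2)$.

Let $\mathcal I$ be the set of starting points, on the sphere of radius $1/\beta$, for which

$$|\rho-\sqrt2|\le\ell^{-1/2},\quad\|\mathbf u\|_\infty\le\sqrt2+\ell^{-1/2},\quad\|\mathbf u\|_6\le2\Theta,\quad\#\{\mathbf b:|u_{\mathbf b}|>1\}\le n^{2/3}.$$

In either basis, $\sqrt\ell\,\mathbf v(0)$ is a standard Gaussian vector rescaled to length $\sqrt n$. The usual Gaussian tail and moment estimates show that, with probability tending to one, every point of the sphere within $2/\ell$ of $\mathbf v(0)$ lies in $\mathcal I$.

A point of $\mathcal I$ is *regular up to* $\tau\le\tau_{\rm end}$ if, on $[0,\tau]$,

$$\|\mathbf X\|_\infty\le\ell^{-4/5}\rho^3,\qquad\|\mathbf u\|_6\le\ell^{1/30}\Theta. \tag{21}$$

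It is *regular* if this holds up to $\tau_{\rm end}$.

**Lemma 2** *The points of $\mathcal I$ that are not regular have measure at most $n^{-5}$.*

*Proof.* We show that the bounds (21) improve themselves. While they hold and $\tau\le\tau_N$, we have $\dot\rho=(\lambda+O(\ell^{-4/5}))\rho^3$. Hence

$$\rho(\tau)^{-2}=\tfrac12-2\lambda\tau+O(\ell^{-1/2}). \tag{22}$$

All times considered are thus at most $1/(4\lambda)+o(1)$. Up to $\tau_{\rm end}$ we also have

$$\int_\sigma^\tau\lambda\rho^2=\log\frac{\rho(\tau)}{\rho(\sigma)}+O(1),\qquad\int_0^\tau\|\mathbf X\|_\infty\lesssim\ell^{-4/5}N=o(1). \tag{23}$$

Compare (19) with the scalar equation $\dot u=\max(\lambda_{\mathbf b},0)u^3$. Every non-contender stays bounded, because its blow-up time in that equation exceeds $1/(4\lambda)$ by a constant. The same is true of every overlap with $|u_{\mathbf b}(0)|\le1$. All overlaps are at most $3N$ in modulus.

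*The second bound.* The overlaps that start above one contribute $O(n^{1/9}N)=o(\Theta)$ to $\|\mathbf u\|_6$. The others satisfy $|\dot u_{\mathbf b}|\le C|u_{\mathbf b}|+|X_{\mathbf b}|$. By (20) and (21),

$$\|\mathbf X\|_6\le\|\mathbf X\|_2^{1/3}\|\mathbf X\|_\infty^{2/3}\lesssim\ell^{-1/2}\Theta\rho^2.$$

The integral of this is $o(\Theta)$ by (23). Gronwall's inequality gives $\|\mathbf u\|_6\lesssim\Theta$, that is, $Z\lesssim1/n$.

*The first bound.* Let $\mathbf v,\mathbf v'$ be two trajectories regular up to $\tau$, and put $\boldsymbol\Delta=\mathbf v'-\mathbf v$. For a contender, the difference quotient of $\chi$ is at most $\frac32(\rho^2+\rho'^2)$. The contenders are orthonormal and the other overlaps are bounded. Therefore

$$\frac d{d\tau}\|\boldsymbol\Delta\|\le\big[\tfrac32\lambda(\rho^2+\rho'^2)+C\big]\|\boldsymbol\Delta\|,$$

and (23) gives

$$\|\boldsymbol\Delta(\tau)\|\lesssim(\rho(\tau)\rho'(\tau))^{3/2}\|\boldsymbol\Delta(0)\|. \tag{24}$$

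Fix $\mathbf b$, $\tau$ and an integer $k$. Consider the starting points that are regular up to $\tau$ and have $\rho(\tau)\le2^k$. This set is symmetric about the origin. On it, $X_{\mathbf b}(\mathbf v(\tau))$ is an odd $O(\varepsilon2^{3k})$-Lipschitz function of $\mathbf v(0)$. Extend this function to the sphere and take the odd part, which has mean zero and the same values on the set. Since $n\beta^2=\log n$, inequality (15) shows that

$$|X_{\mathbf b}(\mathbf v(\tau))|\le C\varepsilon2^{3k}$$

on the set, apart from measure $n^{-10}$. At $\tau=0$ the argument applies to all of $\mathcal I$.

Take the union over $\mathbf b$, over $1\le2^k\le2N$, and over a time grid of spacing $1/n$. By (20), $X_{\mathbf b}$ changes by $O(n^{-1/2})$ between grid points. Outside measure $n^{-5}$, we conclude that $\|\mathbf X\|_\infty\lesssim\varepsilon\rho^3$, both initially and for as long as (21) holds.

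Both bounds in (21) have been strictly improved. By continuity, neither can fail. ∎

### B.4 There is a single winner

Put $\theta=\ell^{-1/25}$.

**Lemma 3** *With probability tending to one, the starting point is regular and some contender $\mathbf b$ has the following properties. Its overlap keeps its sign, starts at modulus $\sqrt2+o(1)$, and reaches modulus $N$ at time $\tau_N=1/(4\lambda)+o(1)$. All other overlaps are at most $\theta N$ in modulus on $[0,\tau_{\rm end}]$.*

*Proof.* On a regular trajectory, for $\tau\le\tau_N$, the ratio $r=|u_{\mathbf b}|/\rho$ of any contender satisfies

$$\dot r=\rho^2[-\lambda r(1-r^2)+O(\ell^{-4/5})]. \tag{25}$$

By (23), its total increase is $O(\ell^{-4/5}\log\ell)$.

Let $\tau_0=1/(4\lambda)-\ell^{-2/5}$. By (22), $\rho(\tau_0)\asymp\ell^{1/5}$, and any two regular trajectories have $\rho\asymp\rho'$ on $[0,\tau_0]$. The *leader* is the contender with the largest $|u_{\mathbf b}(\tau_0)|$. Its *margin* is its lead over the second largest. The leader has $r=1-o(1)$ on all of $[0,\tau_0]$. We first show that a very small margin is unlikely.

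*Helping the leader.* Let $\mathbf v$ be regular with leader $\mathbf b$, and say $u_{\mathbf b}>0$. For $0<\alpha\le1/\ell$, let $T_\alpha$ move the starting point along the great circle through $\pm\mathbf b$ so that $|u_{\mathbf b}|$ increases by $\alpha$. The displacement is $\alpha\mathbf b+O(\beta\alpha)$.

Suppose that the new trajectory $\mathbf v'$ is regular too. By (24), $\|\boldsymbol\Delta\|\lesssim\alpha\rho^3$ on $[0,\tau_0]$. Each interaction therefore changes by $O(\varepsilon\alpha\rho^3)$.

The change in the overlap of a contender solves a scalar linear equation with this forcing. For any contender, the propagator from $\sigma$ to $\tau$ is $O((\rho(\tau)/\rho(\sigma))^3)$, as in (24). For the leader it is also bounded below by a multiple of this quantity. Indeed, the coefficient of its equation is $3\lambda u_{\mathbf b}^2+O(\alpha\rho^4)$. Here $\int_0^{\tau_0}\alpha\rho^4=o(1)$, and (19) and (21) give

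$$\int_\sigma^\tau\lambda u_{\mathbf b}^2=\log\frac{u_{\mathbf b}(\tau)}{u_{\mathbf b}(\sigma)}+o(1).$$

At $\tau_0$, the leader has thus gained at least $c\alpha\ell^{3/5}$, while every other contender has moved by $O(\varepsilon\alpha\ell^{3/5})$. So $\mathbf v'$ has the same leader, with margin at least $c_0\alpha\ell^{3/5}$ for a constant $c_0>0$.

*Counting.* Let $\mathcal E_{\mathbf b}$ consist of the regular points whose $2/\ell$-neighbourhood lies in $\mathcal I$, whose leader is $\mathbf b$, and whose margin is below $c_0\ell^{-1/2}$. Put $\delta=\ell^{-11/10}$. Consider the regular parts of the sets

$$T_{k\delta}\mathcal E_{\mathbf b},\qquad1\le k\le\ell^{1/10},\quad\mathbf b\text{ a contender}.$$

They are pairwise disjoint. For different $\mathbf b$, the leaders differ. For the same $\mathbf b$ and $k>k'$, a common point would mean that $T_{(k-k')\delta}$ maps a point of $\mathcal E_{\mathbf b}$ into $\mathcal E_{\mathbf b}$. The margin estimate excludes this.

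The initial overlap has density proportional to $(1-\beta^2u^2)^{(n-3)/2}$, and it is independent of the direction of the orthogonal part. For $|u|\le2$, a shift of at most $1/\ell$ changes this density by a bounded factor. By Lemma 2, each of the disjoint sets therefore has measure at least $cP(\mathcal E_{\mathbf b})-n^{-5}$. Summing over $k$ and $\mathbf b$ gives

$$\sum_{\mathbf b}P(\mathcal E_{\mathbf b})\lesssim\ell^{-1/10}.$$

*Amplifying the margin.* With probability tending to one, every contender other than the leader thus has $r(\tau_0)\le1-c\ell^{-7/10}$. As long as $r\ge\ell^{-1/2}$, the error in (25) is negligible, and

$$\frac{d\log(r^{-2}-1)}{d\log\rho}=2+o(1).$$

Between $\tau_0$ and $\tau_N$, $\rho$ grows by a factor of order $\ell^{2/5}$. So either $r^{-2}-1\ge\ell^{1/10-o(1)}$ at $\tau_N$, or $r$ has dropped below $\ell^{-1/2}$ and has remained below $2\ell^{-1/2}$. In both cases $r(\tau_N)\le\theta/3$.

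At earlier times the modulus of this overlap was at most $\theta N/3+o(1)$, because only the interaction can decrease it. During the remaining time $1/(\lambda N^2)$, equations (19) and (21) keep it below $\theta N$. The non-contenders are bounded. ∎

### B.5 Growth of the winner

Return to the original units. Let $\bar{\mathbf w}=\beta\mathbf v$ be the reference trajectory, and let $\mathbf w$ satisfy (16) with the same starting point. Assume the conclusion of Lemma 3, and choose the sign of the winner $\mathbf b$ so that its overlap is positive. This already proves (i). Put $m=\mathbf b^T\mathbf w$ and $\boldsymbol\Delta=\mathbf w-\bar{\mathbf w}$, and let $\boldsymbol\Delta^\perp$ be the part of $\boldsymbol\Delta$ orthogonal to $\mathbf b$.

*Up to overlap $\beta N$.* Before $\tau_N$ the cap in $\chi$ is inactive. While $\|\boldsymbol\Delta\|\le\beta$, Lemma 1 shows that the two rescaled equations differ by a forcing $O(\beta N^4)$, and their common field has Lipschitz constant $O(\rho^2)$ between the two trajectories. By (23) and Gronwall's inequality, $\|\boldsymbol\Delta\|\le\beta^2\ell^C$ up to $\tau_N$.

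*From $\beta N$ to $m_0=n^{-1/20}$.* Suppose that $\tau_N\le\tau\le\tau_{\rm end}$ and that

$$\beta N/2\le m\le m_0,\qquad\|\boldsymbol\Delta^\perp\|\le\theta m. \tag{26}$$

Then $\|\boldsymbol\Delta\|\lesssim m$, and all other overlaps of both $\mathbf w$ and $\bar{\mathbf w}$ are $O(\theta m)$. Moreover, $M(\mathbf w)\lesssim m$ and $Z(\mathbf w)\lesssim1/n+m^3$.

Let $\mathbf H$ be the explicit field in (17) without the term $\lambda(\mathbf b^T\mathbf w)^3\mathbf b$. By (18) and (21),

$$\begin{aligned}\|\mathbf H(\mathbf w)-\mathbf H(\bar{\mathbf w})\|&\lesssim(\theta^2m^2+\ell^{1/10}/n+m^3)\,m\lesssim\theta^2m^3,\\ |\mathbf b^T\mathbf H(\bar{\mathbf w})|&\le\ell^{-4/5}(\beta N)^3\lesssim\theta^2m^3.\end{aligned}$$

The errors in (16) and (17) are $O(m^4)$, which is also $O(\theta^2m^3)$. Consequently

$$\dot m=(\lambda+O(\theta^2))m^3,\qquad\|\dot{\boldsymbol\Delta}^\perp\|\lesssim\theta^2m^3.$$

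It follows that $\|\boldsymbol\Delta^\perp\|\lesssim\theta^2m$, so (26) persists until $m=m_0$. This takes rescaled time at most $(1+o(1))/(2\lambda N^2)$, and thus ends before $\tau_{\rm end}$. At that moment the original time is $(1+o(1))t_n$, and

$$\|\mathbf w^\perp\|_*\le C(\beta N)^{1/3}+C\theta^2m_0\le\theta m_0.$$

*From $m_0$ to $m_1$.* On $[0,m_1]$ we have $U_{\mathbf b}(m)\ge cm^3$, where constants may now depend on $m_1$. While $\|\mathbf w^\perp\|_*\le2\theta m_0$, the error $e$ in (14) is $O(\theta^3m_0^3)$, because $n^{-1/5}=m_0^4$. Hence $\dot m\ge c'm^3$, and $m$ reaches $m_1$ within time $O(m_0^{-2})=o(t_n)$.

The term $-mU_{\mathbf b}(m)\mathbf w^\perp$ in (14) does not increase any norm. So $\|\mathbf w^\perp\|_*$ grows by only $O(\theta^3m_0)$ during this time, and the assumed bound persists. Every other overlap is at most $K\beta+2\theta m_0=o(1)$. This proves (ii).

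*The final approach.* If $U_{\mathbf b}>0$ on $(0,1]$, choose $m_1$ so close to one that $\|\mathbf w-\mathbf b\|<r_0$ when $m=m_1$. The argument of A.4 then proves (iii), for as long as (16) holds. ∎

## Appendix C: Random Orthogonal Matrices Are Flat

Flatness is unaffected by the signs of the columns, so we may take $\mathbf A$ uniform on $SO(n)$. Let $\Omega$ be the event that all entries are at most $C\beta$ in modulus, and that the 80th powers in each row and column sum to at most $Cn^{-39}$. Rows and columns are normalized Gaussian vectors, so $P(\Omega^c)\le n^{-10}$ for a large absolute $C$. On $\Omega$, the condition on sixth powers follows from Hölder's inequality.

Fix an odd $k\le13$ and vectors $\mathbf p,\mathbf r$ in the unit ball. The function $\Phi(\mathbf A)=\mathbf p^T\mathbf A^{\circ k}\mathbf r$ has mean zero and modulus at most one. On $\Omega$ it is $O(\beta^{k-1})$-Lipschitz. A Lipschitz extension, truncated to $[-1,1]$, has mean $O(n^{-10})$. Apply (15) with a large constant $t$, and take a union bound over $1/4$-nets for $\mathbf p$ and $\mathbf r$. With probability tending to one,

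$$\|\mathbf A^{\circ k}\|\lesssim\beta^{k-1}. \tag{27}$$

It remains to improve this for $k=3$. Every unit vector is the sum of a *sparse* vector, with at most $n/\ell^3$ non-zero entries, and a *spread* vector, whose squared entries are at most $\ell^3/n$. Both lie in the unit ball. Choose $1/\ell$-nets within these two classes. By (27), passing to the nets changes $\Phi$ by only $O(1/n)$.

For two sparse vectors, the logarithm of the number of pairs is $O(n\ell^{-3}\log\ell)$. We use (15) with $t=1/\ell$ and obtain $|\Phi|\lesssim1/n$ for all these pairs.

If one vector, say $\mathbf p$, is spread, then on $\Omega$

$$\sum_{i,j}p_i^2r_j^2A_{ij}^4\le\max_j\Big(\sum_ip_i^2A_{ij}^{80}\Big)^{1/20}\lesssim\frac{\ell^{3/20}}{n^2}.$$

By the Cauchy–Schwarz inequality, $\Phi$ is then $O(\ell^{3/40}/n)$-Lipschitz on $\Omega$. The logarithm of the number of pairs is $O(n\log\ell)$, so we take $t=C\sqrt{\log\ell}$ in (15). This gives $|\Phi|\lesssim\ell^{1/10}/n$ for all these pairs. Adding the four parts proves the required bound on $\|\mathbf A^{\circ3}\|$. ∎
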